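\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ED}{\mathrm{EDdegree}_{\mathbf 1}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{\bf Local Minima in\\ Structured Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We count the local minima of the Frobenius distance from a given $m\times n$ matrix, $m\le n$, to the matrices of rank at most $r$ that satisfy $s$ linear or affine equations. For fixed $r$ and fixed $s\ge r(r+3)/2$, we construct open sets of instances with order $m^{r+s}$ local minima. Hence the bound given by the Euclidean distance degree can be improved by at most a factor depending on $r$ and $s$. The same holds for corank $r$. By contrast, a generic instance with one equation has at most $2r(m-r)+3$ local minima, in every rank.
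\end{abstract}

\section{Introduction}

Fix integers $1\le r<m\le n$ and a real $m\times n$ matrix $U$. \emph{Structured low-rank approximation} in the Frobenius norm is the problem
\begin{equation}\label{eq:slra}
\text{minimize}\quad \|X-U\|^2\qquad\text{subject to}\quad X\in\cL\ \text{ and }\ \rank(X)\le r .
\end{equation}
The space $\cL\subset\R^{m\times n}$ is given by $s$ equations $\langle L_k,X\rangle=b_k$. In the \emph{linear case} all $b_k$ are zero, and in the \emph{affine case} they are arbitrary. We write $\cL_{\le r}$ for the feasible set. One may require $U\in\cL$, since projecting $U$ onto $\cL$ changes the objective by a constant.

For $s=0$ and generic $U$, the singular value decomposition shows that there are $\binom mr$ critical points. Only one of them is a local minimum. For $s\ge1$ there can be local minima that are not global. Ottaviani, Spaenlehauer and Sturmfels \cite{OSS} proposed to solve (\ref{eq:slra}) by listing all complex critical points. For generic data, their number is the \emph{Euclidean distance degree} (ED degree) of \cite{DHOST}, here with unit weights. It is denoted by $\ED(\cL_{\le r})$. One use of this number put forward in \cite[\S3]{OSS} is to bound the number of local minima. The case $s=0$ suggests that such a bound might be very wasteful. We ask how much it can be improved.

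An \emph{instance} is a tuple $(L_1,\dots,L_s,b,U)$. Let $N(m,n,r,s)$ be the largest number $N$ such that all instances in some nonempty open set have at least $N$ local minima. This defines one number in the linear case and one in the affine case, and our bounds hold for both. Put $\rho=\min(r,m-r)$. Our main result, Corollary~\ref{cor:main}, states that for $\rho(\rho+3)/2\le s<m$ and generic $\cL$,
\begin{equation}\label{eq:main}
\Bigl\lfloor\frac{m}{7\rho s}\Bigr\rfloor^{\rho+s}\ \le\ N(m,n,r,s)\ \le\ \ED(\cL_{\le r})\ \le\ m^\rho\Bigl(\frac{22\rho^2m}{s}\Bigr)^{s}.
\end{equation}
For fixed $\rho$ and $s$ in this range, a positive fraction of all complex critical points can therefore be real local minima, however large $m$ and $n$ are. Some hypothesis on $s$ is needed. Theorem~\ref{thm:one} shows that, in every rank,
\begin{equation}\label{eq:one}
\max(r,m-r)+1\ \le\ N(m,n,r,1)\ \le\ 2r(m-r)+3 ,
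\end{equation}
although a generic affine instance with $s=1$ has at least $\binom mr$ real critical points. Our lower bounds concern the worst case. The open sets that we construct may be very small.

Work following \cite{OSS} has computed ED degrees for zero patterns \cite{KST} and has explained the gap between unit and generic weights \cite{MRW,MRW2}. Those results count complex points. For local minima, \cite[Example~2]{OSS} gives a weighted $3\times3$ problem with seven of them, against the bound $\min(m,n)$ conjectured by Rey \cite{Rey}. The closest earlier results that we know concern quadrics. Degtyarev, Itenberg and Kharlamov \cite{DIK} proved that a regular intersection of three quadrics in $\R\PP^{m-1}$ can have order $m^2$ components. Through Proposition~\ref{prop:transfer} below, this yields order $m^2$ local minima for $r=1$ and $s=3$, where (\ref{eq:main}) gives $m^4$. For the trust-region problem, Mart\'inez \cite{Mar} showed that there is at most one non-global local minimum. Other problems with one or two quadratic constraints are treated in \cite{AZY,SLX}. The inertia count that begins our proof of (\ref{eq:one}) is familiar from that literature.

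Section~2 proves the upper bounds in (\ref{eq:main}). Section~3 reduces lower bounds to linear optimization on sections of a Grassmannian. The construction is carried out in Section~4, and Section~5 treats the case $s=1$. Two examples show what to expect.

\begin{example}
Let $m=n=2$ and $r=1$, impose the equation $x_{11}=1$, and write
\[
X=\begin{bmatrix}1&x\\y&xy\end{bmatrix},\qquad U=\begin{bmatrix}1&12\\12&14\end{bmatrix}.
\]
The objective is $(x-12)^2+(y-12)^2+(xy-14)^2$. It has two global minima $(6\pm\sqrt{21},\,6\mp\sqrt{21})$, a third local minimum $(-3,-3)$, and saddle points $(-1,-1)$ and $(4,4)$. Thus one equation can produce more than $\min(m,n)$ local minima without any weights. \hfill$\diamondsuit$
\end{example}

\begin{example}
Consider singular $n\times n$ matrices, so $m=n=r+1$. This is the setting of the first table in \cite{OSS}. For fixed $s$, the bounds (\ref{eq:main}) and (\ref{eq:one}) determine the growth in $n$:
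\[
\begin{array}{c|ccccc}
s&0&1&2&3&s\ge2\\ \hline
N(n,n,n-1,s)&1&\Theta(n)&\Theta(n^3)&\Theta(n^4)&\Theta(n^{s+1})
\end{array}
\]
The exponent $2$ does not occur. Rank one has the same table. \hfill$\diamondsuit$
\end{example}

\section{Critical Points}

In this section $1\le s<m$ and the instance is generic. By Bertini's theorem, $\cL$ is transversal to the manifold of matrices of rank $j$ for every $j\ge1$. It also contains a real matrix $xy^T$ of rank one, since for fixed $x$ we impose $s<n$ generic equations on $y$. In particular, (\ref{eq:slra}) has a solution. We set
\[
M(t)=U+t_1L_1+\dots+t_sL_s .
\]

\begin{lemma}\label{lem:rank}
Every local minimum of a generic instance has rank exactly $r$.
\end{lemma}

\begin{proof}
The zero matrix is feasible only in the linear case. It then lies on a feasible line that is not orthogonal to $U$, so it is not a local minimum.

Suppose that $X$ is a local minimum of rank $j$, with $1\le j<r$. By transversality, $Y=M(t)-X$ is normal to the rank $j$ manifold for some $t$. If $Y$ were zero, then $X$ would be the orthogonal projection of $U$ onto $\cL$, which has rank $m$. Hence $\langle Y,W\rangle>0$ for some $W$ of rank one. Transversality gives a smooth curve $X(\epsilon)=X_j(\epsilon)+\epsilon W$ in $\cL$ with $X_j(0)=X$ and $\rank X_j(\epsilon)=j$. This curve is feasible, and $\langle U-X,X'(0)\rangle=\langle Y,W\rangle>0$. So the distance decreases along it, a contradiction.
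\end{proof}

\begin{proposition}\label{prop:upper}
Let $1\le s<m$ and $\rho=\min(r,m-r)$. For generic $\cL$,
\[
N(m,n,r,s)\ \le\ \ED(\cL_{\le r})\ \le\ m^\rho\,(22\rho^2m/s)^s .
\]
\end{proposition}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:rank}. A complex matrix $X\in\cL$ of rank $r$ is critical if and only if $M(t)=X+Y$ with $X^TY=0$ and $XY^T=0$. By transversality, $X$ determines $t$. The triples $(X,Y,t)$, with $U$ allowed to vary, form a vector bundle of total dimension $mn$ over the rank $r$ locus of $\cL$.

We claim that $(X+Y)(X+Y)^T$ has $m$ distinct nonzero eigenvalues on a dense Zariski open subset of this bundle. Since $\cL$ is generic, $XX^T$ has $r$ distinct nonzero eigenvalues on a dense open subset of the base. The row and column spaces of such an $X$ are nondegenerate, and a general $Y$ supplies the other $m-r$ eigenvalues. This proves the claim. For generic $U$ there are therefore finitely many critical points, all in this open subset.

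At such a point, the column space of $X$ is invariant under $M(t)M(t)^T$. Hence $X=PM(t)$ for a spectral projector $P$ of rank $r$. Either $P$ or $I-P$ has the form $\sum_{j=1}^\rho x_jx_j^T/x_j^Tx_j$. The critical point thus gives an isolated solution of
\[
M(t)M(t)^Tx_j=\lambda_jx_j\quad(1\le j\le\rho),\qquad \langle L_k,PM(t)\rangle=b_k\quad(1\le k\le s).
\]
Clear denominators and regard these as equations on $\PP^s\times(\PP^1)^\rho\times(\PP^{m-1})^\rho$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of isolated solutions is at most the coefficient of $\alpha^s\prod_j\gamma_j\beta_j^{m-1}$ in
\[
(\alpha+2\beta_1+\dots+2\beta_\rho)^s\prod_{j=1}^\rho(2\alpha+\gamma_j+\beta_j)^m .
\]
That coefficient is
\[
m^\rho\!\!\sum_{k_0+\dots+k_\rho=s}\frac{s!}{k_0!\cdots k_\rho!}\prod_{j=1}^\rho4^{k_j}\binom{m-1}{k_j}
\ \le\ m^\rho(4\rho+4)^s\sum_{i=0}^s\binom{\rho m}{i}.
\]
The last sum is at most $(e\rho m/s)^s$, and $4e\rho(\rho+1)\le22\rho^2$.
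\end{proof}

\section{Penalties and Projections}

Our construction passes through several limits, so we need a notion of local minimum that survives perturbation. Let $f$ be a continuous function on a locally compact metric space $T$. A \emph{pit} of $f$ is a nonempty compact set $K$ on which $f$ has a constant value $c$, such that $f>c$ on $W\setminus K$ for some neighborhood $W$ of $K$. Every point of a pit is a local minimum. A \emph{peak} of $f$ is a pit of $-f$.

\begin{lemma}\label{lem:pits}
In each of the following situations, the new function has a pit in any prescribed neighborhood of $K$.
\begin{enumerate}
\item[(a)] $K$ is a pit of $f$. The new function is continuous and sufficiently close to $f$ on a fixed neighborhood of $K$.
\item[(b)] $g\ge0$ is continuous, and $K$ is a pit of $f$ on $g^{-1}(0)$. The new function is $f+\kappa g$ on $T$, for sufficiently large $\kappa$.
\item[(c)] $T$ is a manifold, $F:T\to\R^k$ is a submersion along $K$, and $K$ is a pit of $f$ on $F^{-1}(0)$. The new function is $\tilde f$ on $\tilde F^{-1}(0)$, where $(\tilde f,\tilde F)$ is sufficiently $C^1$-close to the smooth pair $(f,F)$ on a fixed neighborhood of $K$.
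\end{enumerate}
\end{lemma}

\begin{proof}
Let $c=f(K)$, and let $Z$ be $T$, $g^{-1}(0)$ or $F^{-1}(0)$, respectively. Choose a small relatively compact open set $W\supset K$ with $f>c$ on $\partial W\cap Z$. It suffices to show that the new function has a value in $W$ below all its values on $\partial W$. Its minimizers in $\overline W$ then form a pit.

This is clear in (a). In (b), the function $g$ is bounded away from zero on the compact set $\partial W\cap\{f\le c\}$, so $f+\kappa g>c$ on $\partial W$ for large $\kappa$. In (c), compactness gives $\delta>0$ with $f>c+\delta$ on $\partial W\cap\{\|F\|\le\delta\}$. The implicit function theorem gives a zero of $\tilde F$ close to $K$, and there $\tilde f$ is close to $c$.
\end{proof}

Disjoint pits stay disjoint in this lemma, and the submersion property persists. If $K$, the functions and their domains are invariant under a compact group, then we can choose $W$ invariant, and the new pit is invariant too.

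Let $\Gr(r,d)$ denote the manifold of orthogonal projectors of rank $r$ on $\R^d$.

\begin{proposition}\label{prop:transfer}
Let $1\le\rho\le\min(r,m-r)$ and $d\le\max(r,m-r)+\rho$. Let $f,f_1,\dots,f_s$ be linear functions on symmetric $d\times d$ matrices. Suppose that $f$ has $N$ disjoint pits on
\[
\{P\in\Gr(\rho,d):f_1(P)=\dots=f_s(P)=0\},
\]
and that $(f_1,\dots,f_s)$ is a submersion on $\Gr(\rho,d)$ along them. Then $N(m,n,r,s)\ge N$.
\end{proposition}

\begin{proof}
We first move the pits to $\Gr(r,m)$. Since $\tr P=r$, affine functions on this manifold are restrictions of linear ones. Using the map $P\mapsto I-P$, we may assume for this step that $r\le m-r$. Then $d+r-\rho\le m$. The projectors of the form $P\oplus I_{r-\rho}\oplus0$ are the zeros of the nonnegative function
\[
\sum_{d<i\le d+r-\rho}(1-P_{ii})\ +\sum_{i>d+r-\rho}P_{ii}
\]
on $\Gr(r,m)$. By Lemma~\ref{lem:pits}(b), the hypothesis holds with $\Gr(r,m)$ in place of $\Gr(\rho,d)$.

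Now write $f(P)=-\langle C,P\rangle$ and $f_k(P)=\langle C_k,P\rangle$. Let $J=(I_m\,|\,0)\in\R^{m\times n}$, and define $\cL$ by $L_k=C_kJ$ and $b=0$. The function $g(X)=\|X-J\|^2-(m-r)$ is nonnegative on matrices of rank at most $r$. Its zeros there are the matrices $PJ$ with $P\in\Gr(r,m)$. By Lemma~\ref{lem:pits}(b), the function
\[
-\langle CJ,X\rangle+\kappa g(X)\ =\ \kappa\,\Bigl\|X-J-\frac{1}{2\kappa}CJ\Bigr\|^2+\text{const}
\]
has $N$ disjoint pits on $\cL_{\le r}$ for large $\kappa$. They lie in the manifold of matrices of rank $r$, at points where $\cL$ is transversal to it. By Lemma~\ref{lem:pits}(c), they persist for all nearby instances.
\end{proof}

\section{Many Local Minima}

Fix an integer $D\ge2$. We shall gain a factor $D$ from each equation and from each of the $r$ dimensions of the range of $P$. The equations let us compose functions of degree $D$, and the remaining factors come from eigenvalues. We begin with the eigenvalues.

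Put $\alpha_\nu=\nu+1$ for $1\le\nu\le D$. Let $\cR$ be the complex span of $1$ and the functions $1/(\alpha_\nu-z)$. It contains the Blaschke product
\[
\beta(z)=\prod_{\nu=1}^D\frac{\alpha_\nu z-1}{\alpha_\nu-z},
\]
which covers the unit circle $D$ times and maps $\{1,-1\}$ into itself. Let $\re\cR$ be the space of real analytic functions $\varphi\mapsto\re R(e^{\ii\varphi})$ with $R\in\cR$. Each $R$ is holomorphic on the closed unit disc, so only imaginary constants give the zero function. Thus $\re\cR$ has dimension $2D+1$.

\begin{lemma}\label{lem:arrow}
There are $\pi_1,\dots,\pi_D\in\re\cR$ and $g_1,\dots,g_D>0$ with the following property. Let $\lambda(\varphi)$ be the largest eigenvalue of the quadratic form
\[
H_\varphi(a,\xi)=2a\sum_\nu\pi_\nu(\varphi)\xi_\nu-a^2-\sum_\nu\xi_\nu^2
\qquad\text{relative to}\qquad G(a,\xi)=a^2+\sum_\nu g_\nu\xi_\nu^2
\]
on $\R^{1+D}$. Then $\lambda$ has $D^2$ disjoint peaks in the interval $(0,\pi)$, and it is positive on them.
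\end{lemma}

\begin{proof}
Maximizing $H_\varphi-cG$ over $\xi$ shows that, for $c>0$,
\begin{equation}\label{eq:secular}
\lambda(\varphi)>c\quad\Longleftrightarrow\quad\sum_{\mu=1}^D\frac{\pi_\mu(\varphi)^2}{1+cg_\mu}>1+c .
\end{equation}
Start with $\delta_1=1/(D+1)$. Given $\delta_\nu$, choose a nonzero $\pi_\nu\in\re\cR$ that vanishes at $0,\delta_\nu,\dots,(D+1)\delta_\nu$. This is possible because $D+2<2D+1$. Scale it so that $\pi_\nu^2>4$ somewhere in each of the intervals
\[
I_{\nu i}=[\,i\delta_\nu,(i+1)\delta_\nu\,],\qquad 1\le i\le D .
\]
Then choose $\delta_{\nu+1}>0$ so small that $(D+1)\delta_{\nu+1}<\delta_\nu$ and $\pi_1^2+\dots+\pi_\nu^2<1/2$ on $[0,(D+1)\delta_{\nu+1}]$. Once all the $\pi_\nu$ are fixed, choose $1=g_1<g_2<\dots<g_D$ growing so fast that $\sum_{\mu>\nu}(g_\nu/g_\mu)\max\pi_\mu^2<1/2$ for every $\nu$.

Apply (\ref{eq:secular}) with $c=1/g_\nu\le1$. The sum is less than $1$ at both endpoints of $I_{\nu i}$, and it exceeds $2$ at some interior point. So the maximizers of $\lambda$ on $I_{\nu i}$ lie in the interior and form a peak with $\lambda>c$. The $D^2$ intervals have disjoint interiors.
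\end{proof}

\begin{proposition}\label{prop:grass}
Let $r\ge1$, $s\ge r(r+3)/2$ and $D\ge2$. For some $d\le7rsD$ there are linear functions $f,f_1,\dots,f_s$ such that $f$ has $D^{r+s}$ disjoint pits on $\Gr(r,d)\cap\{f_1=\dots=f_s=0\}$, and $(f_1,\dots,f_s)$ is a submersion on $\Gr(r,d)$ along them.
\end{proposition}

\begin{proof}
We work with configurations of $d$ vectors in $\R^r$. A \emph{Gram function} is a real linear combination of their inner products. It is invariant under $O(r)$. We group some of the vectors as the columns of $r\times r$ matrices, a complex matrix counting as $2r$ real vectors. For complex matrices put $\langle Y,Z\rangle=\re\tr(\overline Y^{\,T}Z)$, and extend this additively to lists of matrices.

\smallskip\noindent\emph{Step 1: The equations.}
Put $r_2=\binom{r+1}2$, so that $r\le r_2\le s-r$. Let $\ell_1,\dots,\ell_{r_2}$ be the linear forms $\tau_1,\dots,\tau_r$, followed by the forms $\tau_i+\tau_j$ with $i<j$. Their squares are a basis for the quadratic forms in $\tau$. Write $\ell_k=\sum_i\ell_{ki}\tau_i$. The configuration consists of
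\begin{itemize}
\item real matrices $A=(a_1,\dots,a_r)$ and $Q=(q_1,\dots,q_r)$, vectors $w$ and $p$, and vectors $v_k$ for $r_2<k\le s-r$;
\item for $1\le k\le s-r$, a list $z_k$ of complex matrices $Y_{k1},\dots,Y_{kD}$, which for $k\le r$ also contains complex matrices $Z_{k0},\dots,Z_{kD}$;
\item for $1\le k\le r_2$, a second list $u_k$ of the same format as $z_k$;
\item vectors $\xi_{j\nu}$ for $1\le j\le r$ and $1\le\nu\le D$.
\end{itemize}
Since $s\ge2r$ and $D\ge2$, the number of vectors is
\[
d\ \le\ (s+2)+4r(sD+r)+rD\ \le\ 7rsD .
\]
We impose the vanishing of $s$ Gram functions:
\begin{align}
\sum_{i,j}(q_i\cdot a_j)\,\tau_i\tau_j&=\sum_{k\le r_2}\|z_k\|^2\,\ell_k(\tau)^2&&\text{identically in }\tau,\label{eq:c1}\\
v_k\cdot a_1&=\|z_k\|^2&&\text{for }r_2<k\le s-r,\label{eq:c2}\\
p\cdot a_i&=q_i\cdot w-2\sum_{k\le r_2}\ell_{ki}\langle z_k,u_k\rangle&&\text{for }1\le i\le r.\label{eq:c3}
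\end{align}
With $g_\nu$ from Lemma~\ref{lem:arrow}, we add the normalization
\begin{equation}\label{eq:norm}
AA^T+\sum_{j,\nu}g_\nu\,\xi_{j\nu}\xi_{j\nu}^T=I_r .
\end{equation}
Let $T$ be the set of solutions with $A$ invertible. The whole system is a submersion along $T$, as one sees by varying first $A$, then $Q$ and the $v_k$, and then $p$. By (\ref{eq:c1}) and (\ref{eq:c2}), we have on $T$
\begin{equation}\label{eq:slack}
\|z_k\|^2=\langle V_k,A\rangle\qquad(1\le k\le s-r),
\end{equation}
where the columns of $V_k$ are fixed linear combinations of the $q_i$ and the $v_k$.

We now shrink $T$ repeatedly. Each time, we pass to the zero set of a Gram function that is nonnegative on the current set. We call this a \emph{cut}.

\smallskip\noindent\emph{Step 2: Powers.}
Write $w=\sum_iw_ia_i$ with real coordinates $w_i$. Equations (\ref{eq:c1}) and (\ref{eq:c3}) give
\[
p\cdot w+\sum_{k\le r_2}\|u_k\|^2=\sum_{k\le r_2}\bigl\|u_k-\ell_k(w_1,\dots,w_r)\,z_k\bigr\|^2 .
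\]
The left side is a Gram function, and we use it for the first cut. After this cut, $u_k=w_kz_k$ for $k\le r$. Hence the equations
\[
Z_{k0}=A,\qquad(1-\ii w_k)Z_{k\nu}=(1+\ii w_k)Z_{k,\nu-1}\qquad(k\le r,\ 1\le\nu\le D)
\]
are linear relations, with constant coefficients, among the vectors of the configuration. The sum of their squared residuals is the second cut. Put $\theta_k=2\arctan w_k\in(-\pi,\pi)$. We now have $Z_{k\nu}=e^{\ii\nu\theta_k}A$. In particular, for every $k$,
\begin{equation}\label{eq:Y}
\sum_\nu\|Y_{k\nu}\|^2=\|z_k\|^2-c_k\|A\|^2,\qquad\text{where }c_k\in\{0,D+1\}\text{ is constant.}
\end{equation}

\smallskip\noindent\emph{Step 3: Composition.}
Call a complex function $\omega$ of $\theta$ \emph{represented} if, on the current set, $\omega A$ is a fixed complex linear combination of $A$ and the matrices $Y_{k\nu},Z_{k\nu}$. Thus each $e^{\ii D\theta_j}$ is represented.

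Suppose that $\omega$ is represented and $|\omega|=1$. By (\ref{eq:slack}) and (\ref{eq:Y}), the product
\[
\re(\omega)\sum_\nu\|Y_{k\nu}\|^2=\langle V_k-c_kA,\ \re(\omega A)\rangle
\]
agrees with a Gram function. The same is then true of
\begin{multline*}
\sum_\nu\alpha_\nu^{-1}\bigl\|(\alpha_\nu-\omega)Y_{k\nu}-A\bigr\|^2\ =\ -2\re(\omega)\sum_\nu\|Y_{k\nu}\|^2\\
+\sum_\nu\alpha_\nu^{-1}\Bigl((\alpha_\nu^2+1)\|Y_{k\nu}\|^2-2\langle Y_{k\nu},\alpha_\nu A-\overline{\omega A}\rangle+\|A\|^2\Bigr).
\end{multline*}
Cutting by this function imposes $Y_{k\nu}=A/(\alpha_\nu-\omega)$. Afterwards $R(\omega)$ is represented for every $R\in\cR$. In particular, $\beta(\omega)$ is represented, and it again has modulus one.

We make this cut once for each $k$. First we use $k=r+1,\dots,s-r$ to apply $\beta$ repeatedly to $e^{\ii D\theta_1}$. Then the functions
\[
\omega_1=\beta^{\circ(s-2r)}\bigl(e^{\ii D\theta_1}\bigr),\qquad\omega_j=e^{\ii D\theta_j}\quad(2\le j\le r)
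\]
are represented. Next, for $j=1,\dots,r$, we cut with $k=j$ and $\omega=\omega_j$.

Let $T'$ be the final set. On it, $R(\omega_j)$ is represented for all $R\in\cR$ and all $j$. A point of $T'$ is given by an arbitrary $\theta\in(-\pi,\pi)^r$, a solution $(A,\xi)$ of (\ref{eq:norm}) with $A$ invertible, and a solution $(Q,v)$ of the linear system (\ref{eq:c1}), (\ref{eq:c2}). These data determine all other vectors continuously.

\smallskip\noindent\emph{Step 4: The objective.}
Write $\omega_j=e^{\ii\varphi_j}$. By Step 3, the function
\[
h=\sum_{j=1}^r\Bigl(2\sum_\nu\pi_\nu(\varphi_j)\,a_j\cdot\xi_{j\nu}-\|a_j\|^2-\sum_\nu\|\xi_{j\nu}\|^2\Bigr)
\]
agrees on $T'$ with a Gram function. Consider the $r\times r(D+1)$ matrix with columns $a_j,\xi_{j\nu}$. By (\ref{eq:norm}), its rows are orthonormal for $G\oplus\dots\oplus G$. The number $h$ is the sum of the values of $H_{\varphi_1}\oplus\dots\oplus H_{\varphi_r}$ on these rows. By Ky Fan's principle \cite{Fan}, the maximum of such a sum is the sum of the $r$ largest eigenvalues.

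Each $H_\varphi$ is negative definite on the hyperplane $a=0$. So it has at most one nonnegative eigenvalue, and an eigenvector for that eigenvalue has $a\ne0$. Suppose that all $\lambda(\varphi_j)$ are positive. Then the maximum of $h$ for fixed $\theta$ is
\begin{equation}\label{eq:sum}
\lambda(\varphi_1)+\dots+\lambda(\varphi_r).
\end{equation}
It is attained on a single $O(r)$-orbit of pairs $(A,\xi)$. This orbit depends continuously on $\theta$, and $A$ is invertible on it.

The map $\theta_1\mapsto\omega_1$ covers the open upper half of the unit circle $D^{s-2r+1}$ times. For $j\ge2$, the map $\theta_j\mapsto\omega_j$ covers it $D$ times. No sheet is lost by omitting $\theta_j=\pi$, since that point maps to $\pm1$. By Lemma~\ref{lem:arrow}, the function (\ref{eq:sum}) of $\theta$ has
\[
D^{s-2r+1}\cdot D^{r-1}\cdot(D^2)^r=D^{r+s}
\]
disjoint peaks, with all summands positive. Hence $-h$, as a function of $(\theta,A,\xi)$, has $D^{r+s}$ disjoint $O(r)$-invariant pits.

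To fix $(Q,v)$, consider $-h+\delta\bigl(\|Q\|^2+\sum_k\|v_k\|^2\bigr)$ with $\delta>0$. The linear system for $(Q,v)$ has full row rank, so its solution of least norm is unique and continuous in $(\theta,A,\xi)$. The minimum over $(Q,v)$ therefore tends to $-h$ locally uniformly as $\delta\to0$. For small $\delta$, Lemma~\ref{lem:pits}(a) gives $D^{r+s}$ disjoint invariant pits of this minimum. They lift to pits on $T'$.

\smallskip\noindent\emph{Step 5: Undoing the cuts.}
Apply Lemma~\ref{lem:pits}(b) once for each cut, in reverse order. This yields a Gram function with $D^{r+s}$ disjoint invariant pits on $T$. Next add $\epsilon\sum xx^T$ to the left side of (\ref{eq:norm}), where $x$ runs over the vectors that do not yet occur there. By Lemma~\ref{lem:pits}(c), the pits persist for small $\epsilon>0$.

After we rescale each vector by a positive constant, the normalization reads $\sum xx^T=I_r$, with the sum over all $d$ vectors. Taking the Gram matrix identifies the $O(r)$-orbits of such configurations with $\Gr(r,d)$. Gram functions become linear functions, and both the pits and the submersion property descend.
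\end{proof}

\begin{theorem}\label{thm:lower}
Let $\rho$ be any integer with $1\le\rho\le\min(r,m-r)$, and let $\rho(\rho+3)/2\le s<m$. Then
\[
N(m,n,r,s)\ \ge\ \Bigl\lfloor\frac{\max(r,m-r)+\rho}{7\rho s}\Bigr\rfloor^{\rho+s}.
\]
\end{theorem}

\begin{proof}
Let $D$ be the integer part on the right. For $D\le1$ it is enough that a global minimum exists. For $D\ge2$, apply Proposition~\ref{prop:grass} in rank $\rho$ and then Proposition~\ref{prop:transfer}.
\end{proof}

Taking $\rho=\min(r,m-r)$ and using Proposition~\ref{prop:upper}, we obtain the main result.

\begin{corollary}\label{cor:main}
Let $\rho=\min(r,m-r)$ and $\rho(\rho+3)/2\le s<m$. Then (\ref{eq:main}) holds for generic $\cL$. For fixed $\rho$ and $s$, both $N(m,n,r,s)$ and $\ED(\cL_{\le r})$ are $\Theta(m^{\rho+s})$, uniformly in $n\ge m$.
\end{corollary}

The estimates also apply when $s$ grows. For fixed $\rho$ and $\rho(\rho+3)/2\le s\le m/(7\rho)$, both numbers equal $(m/s)^{\rho+s}$ up to a factor $e^{O(s)}$.

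\section{Hyperplane Sections}

We now take $s=1$ and write the equation as $\langle L,X\rangle=b$. The key to the upper bound is that local minima give rise to vectors with pairwise negative inner products.

\begin{theorem}\label{thm:one}
For all $1\le r<m\le n$,
\[
\max(r,m-r)+1\ \le\ N(m,n,r,1)\ \le\ 2r(m-r)+3 .
\]
A generic affine instance with $s=1$ has at least $\binom mr$ real critical points.
\end{theorem}

\begin{proof}
The local minima of a generic instance are isolated critical points of rank $r$, so they are pits. By Lemma~\ref{lem:pits}(c), it suffices to prove the upper bound in the affine case.

We may assume that $L$ has rank $m$. We may also assume that $S(t)=M(t)M(t)^T$ has distinct eigenvalues $\lambda_1(t)>\dots>\lambda_m(t)$ for all real $t$, since real matrices with a repeated singular value have codimension two. For $I\subset\{1,\dots,m\}$ of size $r$, let $P_I(t)$ be the corresponding spectral projector, and put
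\[
\mu_I(t)=\sum_{i\in I}\lambda_i(t)-2bt .
\]
This function tends to $+\infty$ as $|t|\to\infty$. For generic $b$ its critical points are nondegenerate, and $M(t)$ has rank $m$ at them.

\smallskip\noindent\emph{Step 1: Reduction to one variable.}
We use variable projection \cite{GP}. For $P\in\Gr(r,m)$, the function $\psi(P,t)=\tr(PS(t))-2bt$ is a strictly convex quadratic in $t$. Let $t(P)$ be its minimizer and $\Psi(P)$ its minimum. The point of $\{X\in\cL:PX=X\}$ nearest to $U$ is $PM(t(P))$, at squared distance $\|U\|^2-\Psi(P)$.

A critical point $t$ of $\mu_I$ gives the critical point $X=P_I(t)M(t)$ of (\ref{eq:slra}). Since $X$ determines $P$, then $t$, and then $I$, there are at least $\binom mr$ real critical points.

A local minimum of (\ref{eq:slra}) equals $PM(t)$, where $P$ is a local maximum of $\Psi$ and $t=t(P)$. Then $P=P_I(t)$ for some $I$, and $\mu_I'(t)=0$. Eliminating $t$ shows that the Hessian of $\psi$ has exactly one positive eigenvalue. On the other hand, the Hessian in $P$ alone has the signs of the numbers $\lambda_j-\lambda_i$ for $i\in I$, $j\notin I$, and its Schur complement is $\mu_I''(t)$. There are thus two possibilities.

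The first is $I=\{1,\dots,r\}$. Here $\mu_I=\max_P\psi(P,\cdot)$ is strictly convex, so this accounts for at most one local minimum. The second is $I=\{1,\dots,r-1,r+1\}$ with $\mu_I''(t)<0$. Write $\mu$ for this $\mu_I$. Let $t_0$ be a global minimizer of $\mu$, and put $c_0=\mu(t_0)$. By the symmetry $t\mapsto-t$, it suffices to show that $\mu$ has at most $r(m-r)+1$ local maxima to the right of $t_0$. Denote them by $t_1<t_2<\cdots$, and put $c_i=\mu(t_i)>c_0$.

\smallskip\noindent\emph{Step 2: A secant identity.}
Let $F(t)$ be the operator by which $S(t)$ acts as a derivation on $E=\bigwedge^r\R^m$, minus $2bt$ times the identity. Its eigenvalues are the $\mu_I(t)$. The second largest is $\mu(t)$, and it is simple. Let $x(t)$ be a unit eigenvector for it.

Since $LL^T$ is positive definite, $F(t)=F_0+tF_1+t^2R^2$ with $R$ symmetric. Define a quadratic form on $E\oplus E$ by
\begin{equation}\label{eq:B}
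B_{\tau,c}(x,y)=x\cdot(F(\tau)-c)x-\|y-\tau Rx\|^2 .
\end{equation}
It is affine in $(\tau,c)$, and it has as many positive eigenvalues as $F(\tau)-c$. The vector $e(t)=(x(t),tRx(t))$ lies in the kernel of $B_{t,\mu(t)}$. The associated bilinear form satisfies
\begin{equation}\label{eq:secant}
B_{\tau,c}\bigl(e(t),e(t')\bigr)=\bigl(x(t)\cdot x(t')\bigr)\bigl(\ell_{t,t'}(\tau)-c\bigr),
\end{equation}
where $\ell_{t,t'}$ is the secant line of $\mu$ through $t$ and $t'$, or the tangent line if $t=t'$. Indeed, both sides are affine in $(\tau,c)$, have the same coefficient of $c$, and vanish at $(t,\mu(t))$ and $(t',\mu(t'))$. For $t=t'$, the $\tau$-derivative of the left side is $x(t)\cdot F'(t)x(t)=\mu'(t)$.

We claim that $c_1<c_2<\cdots$. Suppose that $i<j$ and $c_i\ge c_j$. Take a regular value $c>c_0$ of $\mu$ slightly below $c_j$. Then $\mu$ crosses $c$ with negative derivative at some $t\in(t_i,t_j)$ and at some $t'>t_j$. By (\ref{eq:secant}), the vectors $e(t)$ and $e(t')$ are orthogonal and positive for $B_{t_0,c}$. But this form has at most one positive eigenvalue. This proves the claim.

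\smallskip\noindent\emph{Step 3: Obtuse vectors.}
Expand $x\in E$ in the eigenbasis of $F(t_0)$. Split it as $x=(\eta,x',x'')$, according to whether the index set $I$ has no, one, or at least two elements greater than $r$. Thus $\eta\in\R$ and $x'\in\R^{r(m-r)}$. Put $\delta=\lambda_r(t_0)-\lambda_{r+1}(t_0)$. If $I$ has $k$ elements greater than $r$, then $\mu_I(t_0)-c_0\le(1-k)\delta$, with equality for $k=0$.

Write $B=B_{t_0,c_0}$, $x_i=x(t_i)$ and $e_i=e(t_i)$. By (\ref{eq:B}) and (\ref{eq:secant}),
\[
0<c_i-c_0=B(e_i,e_i)\le\delta\bigl(\eta_i^2-\|x_i''\|^2\bigr).
\]
Choose the sign of $x_i$ so that $\eta_i>\|x_i''\|$. The form $B$ is $\delta\eta^2$ minus a positive semidefinite form. For $i<j$, the reverse Cauchy--Schwarz inequality therefore gives
\[
(x_i\cdot x_j)\bigl(\ell_{t_i,t_j}(t_0)-c_0\bigr)=B(e_i,e_j)\ \ge\ \sqrt{(c_i-c_0)(c_j-c_0)}\ >\ c_i-c_0 .
\]
The secant is increasing, so the second factor on the left is less than $c_i-c_0$. As $|x_i\cdot x_j|\le1$, both factors must be negative. Consequently
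\[
x_i'\cdot x_j'\ =\ x_i\cdot x_j-\bigl(\eta_i\eta_j+x_i''\cdot x_j''\bigr)\ <\ 0 .
\]
At most $k+1$ vectors in $\R^k$ have pairwise negative inner products. This proves the upper bound.

\smallskip\noindent\emph{Step 4: The lower bound.}
We claim that for each $d\ge2$ there are a polynomial $p$ of degree at most two and a polynomial $q=1+\sum_ig_iy_i^2$, with $g_i\ge0$, such that $p/q$ has $d$ disjoint peaks with positive values on the unit sphere in $\R^{d-1}$. For $d=2$ take $p=q=1$.

For the induction step, add a coordinate $y$, and put $\tilde p=p+\tau(3y^2-2y)$ and $\tilde q=q+gy^2$. On the hemisphere $y>0$, the function $\tilde p/(\tau y^2)$ tends locally uniformly to $3-2/y$ as $\tau\to\infty$. The limit has a peak of value $1$ at the pole $y=1$. Fix $\tau$ so large that $\tilde p/y^2$ has a positive peak near the pole. Since $g\tilde p/\tilde q\to\tilde p/y^2$ as $g\to\infty$, so does $\tilde p/\tilde q$ for large $g$. The $d$ old peaks persist near the equator, by Lemma~\ref{lem:pits}(b) applied to $\tilde q/\tilde p=q/\tilde p+gy^2/\tilde p$ on the set $\tilde p>0$. This proves the claim.

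Homogenize with a variable $y_0$, and add $\frac12(\sum_{i\ge1}y_i^2-y_0^2)$ to $q$. This makes $q$ positive definite without changing it on the sphere. In orthonormal coordinates for $q$, the sphere is a transversal hyperplane section of $\Gr(1,d)$, and $p/q$ is a linear function. Now apply Proposition~\ref{prop:transfer} with $\rho=1$ and $d=\max(r,m-r)+1$.
\end{proof}

For rank one and corank one, the order of $N(m,n,r,s)$ is now known for every fixed $s$. For fixed $r\ge2$, we have not determined it in the range $2\le s<r(r+3)/2$. In rank two, for instance, the cases $s=2,3,4$ remain, and there our bounds have orders $m^{s+1}$ and $m^{s+2}$. We also do not know whether, for fixed $s\ge2$, the number of local minima is bounded by a polynomial in $m$ uniformly in $r$, as it is for $s=1$.

\end{document}
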